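# PRIVATE SELECTION FROM PUBLIC CANDIDATES WITHIN A FACTOR 1+α OF OPTIMAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let D be a sensitive dataset of n records in a metric space, and let C be a public set of k candidates. We ask by what factor ε-differential privacy must increase the 1-Wasserstein error of the best size-m multiset of candidates. Existing guarantees contain an additive term proportional to the diameter of C, which can be arbitrarily larger than the optimum. We show that the factor can be 1+α, for any α > 0 and with no additive term, once $n\ge (m/\varepsilon)\,\mathrm{poly}(\log(kn)/\alpha)$. This holds in every metric space, for every dataset, and under arbitrary public constraints on the multiset. A lower bound of $\Omega(m\log(k/m)/(\alpha\varepsilon))$ shows that, for fixed α, the sample size is optimal up to polylogarithmic factors. The obstacle is that one record can change the mass routed through all m selected points, so a direct approach needs a sample size quadratic in m. The main insight is that, after a slight perturbation of the transport cost, a few dual prices at each scale control this routing. Our mechanism releases these prices from coarse to fine scales. It is not computationally efficient.

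## 1 INTRODUCTION

Private synthetic data can be produced without training a model on sensitive records. A public generator proposes candidates, and the sensitive dataset is used only to choose among them, as in Private Evolution (Lin et al., 2024). The whole cost of differential privacy (DP) is then paid in the selection step.

Anonymous (2027) formalized this step as choosing a multiset of exactly m candidates whose empirical distribution is close to that of D in 1-Wasserstein distance. For m ≤ k, their two polynomial-time tree mechanisms have expected error

$$A(D,C)+O(\log k)\,\mathrm{OPT}_{d,m}(D)+O\!\left(\frac{\mathrm{diam}_d(C)\,m\log(ek/m)}{n\varepsilon}\right).\tag{1}$$

Here A(D,C) is the mean distance from a record to C, and $\mathrm{OPT}_{d,m}(D)$ is the optimal error for the nearest-neighbor (NN) histogram of D. With unlimited computation, the exponential mechanism removes the factor O(log k) but keeps the diameter term.

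In this work, we ask: **how many records per selected candidate are needed before private selection is essentially as good as optimal nonprivate selection, on every dataset?** The question depends on the equal weights in this problem. If weights are free, as in k-median clustering, no number of records suffices. A dataset with n−1 records on one candidate and one record on another has optimal cost zero for m = 2, so any multiplicative guarantee exposes the last record. With equal weights, a selected point must represent n/m records.

There are two difficulties. First, the usual simplifications lose constant factors. Take $C=\{0,2\}\subset\mathbb R$ and m = 1. A dataset split evenly between 0 and a point just above 1 has the same NN histogram as its mirror image, so no mechanism based on that histogram beats ratio 3. This is the standard example from metric voting (Anshelevich et al., 2015). Replacing the metric by a tree adds further distortion.

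Second, optimal transport is not local. On the line, moving one record from the far left to the far right shifts all m quantiles. Comparisons between multisets therefore have sensitivity of order m/n relative to their distance, and choosing among about $k^m$ multisets costs a second factor of m.

We show that polylogarithmically many records per selected candidate, times 1/ε, nevertheless suffice. Our contributions are as follows:

- We give an ε-DP mechanism with ratio 1+α and no additive error for $n\ge(m/\varepsilon)\,\mathrm{poly}(\log(kn)/\alpha)$ (Theorem 3). The guarantee concerns the distance to D itself. It does not depend on the size, dimension or aspect ratio of the data space, and it allows any public family of feasible multisets.
- We prove the stability property of regularized transport on which the mechanism rests (Lemma 8). Nearby datasets that agree on cell counts and on a few rounded dual prices send almost the same flow across the boundaries of all high-traffic cells.
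- We show that $\Omega(m\log(k/m)/(\alpha\varepsilon))$ records are necessary (Proposition 4). A simple one-shot mechanism matches the dependence on α, at a quadratic cost in m (Theorem 2).

## 2 PRELIMINARIES

**Notation.** The data space is a metric space $(\mathcal X,d)$, possibly infinite, and $C\subseteq\mathcal X$ has k ≥ 2 elements. A dataset $D\in\mathcal X^n$ has empirical distribution $\mu_D$. Privacy means pure ε-DP under replacement of one record (Dwork et al., 2006). The set of size-m multisets on C is $\mathcal A_m$. We view $a\in\mathcal A_m$ as an integer measure of mass m and put $q_a=a/m$. The nearest candidate to v is $\pi_C(v)$. All ties and arbitrary choices are resolved by fixed public rules.

**Problem statement.** Given a nonempty public family $\mathcal F\subseteq\mathcal A_m$, we compete with

$$\mathrm{OPT}_{\mathcal F}(D):=\min_{a\in\mathcal F}W_{1,d}(\mu_D,q_a).$$

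We rescale so that each selected point has mass one. Put $\nu=m\mu_D$ and $\mathcal Y=\{m\mu_{D'}:D'\in\mathcal X^n\}$.

For a finitely supported signed measure z of total mass zero, let $|z|=\frac12\sum_v|z(v)|$. Let $\|z\|_d$ be the least cost of transporting $z_+$ to $z_-$; this is a norm. Define $\mathrm{opt}(y)=\min_{a\in\mathcal F}\|y-a\|_d$, so that $\mathrm{opt}(\nu)=m\,\mathrm{OPT}_{\mathcal F}(D)$. For a nonempty public set $\mathcal W\subseteq\mathcal Y$, the quantity $\mathrm{dist}(\nu,\mathcal W)=\min_{y\in\mathcal W}|\nu-y|$ has sensitivity at most m/n.

**1-Wasserstein distance as a flow.** Orient each pair e = (v,w) of distinct points arbitrarily. A flow φ assigns real numbers to finitely many pairs. Its boundary is $\partial\varphi=\sum_e\varphi_e(\delta_v-\delta_w)$, and its cost is $\sum_e d_e|\varphi_e|$, where $d_e=d(v,w)$. Then $\|z\|_d$ is the least cost of a flow with boundary z. Writing $\nabla f(e)=f(v)-f(w)$, we have $\langle f,\partial\varphi\rangle=\sum_e\varphi_e\nabla f(e)$.

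The difference of two multisets is integer-valued. The next lemma, proved in Appendix A, shows why this matters.

**Lemma 1 (Exchange).** *In any metric, let p, z, V be finitely supported measures of total mass zero, with V integer-valued. Then*

$$\Big|\big(\|p+z+V\|-\|p+z\|\big)-\big(\|p+V\|-\|p\|\big)\Big|\le 2|z|\,\|V\|.$$

**Tree metric.** We use the theorem of Fakcharoenphol, Rao and Talwar (2003) in the following form. For every metric d′ on k points, there is a random ultrametric $u_0\ge d'$ with $\mathbb E\,u_0(c,c')\le O(\log k)\,d'(c,c')$ for all c, c′. In an ultrametric, the closed balls of a given radius form a partition, and smaller radii give finer partitions.

**Related work.** The closest work is Anonymous (2027), which introduced the problem and proved (1). Private Wasserstein estimation without a prescribed output size is studied by He et al. (2023), Feldman et al. (2024), He (2026) and Zare Moayedi et al. (2026). Private k-median algorithms can approach nonprivate ratios, but they have additive error proportional to the diameter, which is unavoidable there (Gupta et al., 2010; Ghazi et al., 2020; 2024). Haghifam et al. (2024) obtain a multiplicative guarantee, up to a discretization term, for the Euclidean geometric median, which corresponds to m = 1. Prabhu et al. (2026) use dual solutions to overcome a quadratic barrier for nonprivate coresets in capacitated clustering.

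Several of our tools have earlier sources. Theorem 2 uses the normalized scores of Raskhodnikova & Smith (2016). Each round of the main mechanism after the first is an inverse sensitivity mechanism (Asi & Duchi, 2020). We analyze it by counting nearby outputs, in the spirit of Bun et al. (2019). Chaining was used for private query release by Błasiok et al. (2019).

On the transport side, Sharathkumar & Agarwal (2012) impose a hierarchy at a cost of 1+α in expectation, and Charikar et al. (1998) reduce random tree embeddings to few trees. The stabilizing effect of entropic regularization is well known (Eckstein & Nutz, 2021). Lemma 1 adapts a standard exchange argument for flows (Murota, 2003). Testing against a truncated potential comes from the theory of elliptic equations with measure data (Boccardo & Gallouët, 1989).

## 3 TWO MECHANISMS WITH RATIO CLOSE TO ONE

The first mechanism applies Lemma 1 once and is quadratic in m. The second applies it within the cells of a hierarchy and is nearly linear in m.

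### 3.1 One-shot exponential mechanism

Assume $|\mathcal F|\ge2$, and score each multiset by its steepest available improvement:

$$S(a)=\max_{b\in\mathcal F\setminus\{a\}}\frac{\|\nu-a\|_d-\|\nu-b\|_d}{\|a-b\|_d}.$$

By Lemma 1, this score has sensitivity at most 2m/n. Sample $\hat a$ with probability proportional to $\exp(-\varepsilon nS(a)/(4m))$.

**Theorem 2 (Guarantees for the one-shot mechanism).** *This mechanism is ε-DP. Let α, β ∈ (0,1]. If $n\ge 12m\log(|\mathcal F|/\beta)/(\alpha\varepsilon)$, then $W_{1,d}(\mu_D,q_{\hat a})\le(1+\alpha)\,\mathrm{OPT}_{\mathcal F}(D)$ with probability at least 1−β.*

For $\mathcal F=\mathcal A_m$ and m ≤ k, this requires order $m^2\log(ek/m)/(\alpha\varepsilon)$ records. A sharper form of Lemma 1 cannot help. On the line, take a = {1,…,m}, b = {2,…,m+1} and ν = (a+b)/2. Moving one record from 1 to m+1 changes the normalized comparison of a and b by exactly 2m/n.

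### 3.2 Hierarchical selection with dual prices

The main mechanism maintains a public set of datasets, called *witnesses*. In each round, a public function gives every witness a label. We sample a label, favoring those carried by a witness close to ν, and discard all witnesses with other labels. The sensitive data enter only through these distances. Appendix B gives the full construction.

**Perturbing the metric.** We first select a scale U comparable to the optimal cost of a dataset near ν. We then add a small multiple of a tree metric to d. This barely changes the optimum. However, cells of diameter about $2^{-\ell}U$ are now separated by gaps that are smaller only by a factor $\Lambda=\Theta(\log(kn)/\alpha)$. We also add a small entropic term to the transport cost, so that the flow across a gap is controlled by the dual prices at its ends.

**Labels.** Solve the selection problem for each witness. Call a cell *heavy* if a non-negligible amount of flow crosses its boundary. The level-ℓ label gives the number of selected points in every cell and one rounded price for each heavy cell.

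Because the total cost is O(U), there are only $2^\ell\,\mathrm{poly}(\Lambda)$ heavy cells. Few labels therefore occur near ν. After level ℓ, some witness remains within distance $2^\ell/\mathrm{poly}(\Lambda)$ of ν.

**Transferring optimality.** The final witness may differ from ν by many units of mass, so Lemma 1 cannot be applied to it directly. Instead we compare the witnesses of consecutive rounds. Freezing the flow between cells splits each transport problem into independent local problems. In heavy cells, agreement of the prices forces the two witnesses to have almost the same local problems. In the other cells little flow crosses the boundary, and Lemma 1 applies. The resulting errors add over the levels.

**Theorem 3 (Guarantees for hierarchical selection).** *There is an absolute constant c with the following property. Let α, β, ε ∈ (0,1] and suppose*

$$n\ \ge\ \frac m\varepsilon\left(\frac{c\log(kn)}{\alpha}\right)^{21}\log\frac e\beta .$$

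*For every metric space, candidate set and nonempty family $\mathcal F\subseteq\mathcal A_m$, Algorithm 1 is ε-DP. For every $D\in\mathcal X^n$, its output $\hat a\in\mathcal F$ satisfies, with probability at least 1−β,*

$$W_{1,d}(\mu_D,q_{\hat a})\le(1+\alpha)\,\mathrm{OPT}_{\mathcal F}(D).$$

The last term of (1) falls below the diameter only when n is of order at least $m\log(ek/m)/\varepsilon$. Theorem 3 shows that a further polylogarithmic factor removes that term and brings the ratio arbitrarily close to one. Running the mechanism on the records $\pi_C(x_i)$ also gives error $(1+\alpha)\mathrm{OPT}_{d,m}(D)$ for the NN histogram.

## 4 A LOWER BOUND

The following packing bound is proved in Appendix D.

**Proposition 4 (Necessary sample size).** *Let α ≤ 1/4, ε ≤ 1, n ≥ 2m and k ≥ 120m. Let $\mathcal X$ be a uniform metric on k+1 points, k of which are candidates, and let $\mathcal F=\mathcal A_m$. If an ε-DP mechanism achieves ratio 1+α with probability at least 1/2 on every dataset, then*

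$$n\ge\frac{m}{4\alpha\varepsilon}\log\frac{k}{120m}.$$

Thus, for k ≫ m and every fixed α ≤ 1/4, the worst-case sample complexity is m/ε up to polylogarithmic factors. For fixed m, Theorem 2 and Proposition 4 determine it as $\Theta(\log k/(\alpha\varepsilon))$.

## 5 EXTENSIONS AND DISCUSSION

**Constraints on the selected candidates.** The family $\mathcal F$ is arbitrary and does not affect the sample size in Theorem 3. It may require a minimum number of distinct candidates, as in Anonymous (2027), or impose group quotas or a budget. It may also be a list of synthetic datasets of size m, from which we wish to choose the one closest to D.

**Limitations and scope.** Our results concern sample complexity. Algorithm 1 optimizes over multisets and over datasets, so it does not replace the polynomial-time mechanisms behind (1). The exponent 21 has not been optimized, and the stated bound improves on Theorem 2 only for very large m. We do not obtain the optimal dependence on m and α simultaneously.

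## 6 CONCLUSION

Private selection of m equally weighted candidates can match the nonprivate optimum to within any factor 1+α, from nearly m/ε records and in every metric space. A single record can influence the transport globally, but that influence is controlled by a few dual prices at each scale.

Two questions remain: (1) whether $(m/(\alpha\varepsilon))\,\mathrm{polylog}(kn)$ records suffice, and (2) whether every efficient nonprivate approximation algorithm has an efficient private counterpart with almost the same ratio at this sample size.

## A THE EXCHANGE LEMMA AND THE ONE-SHOT MECHANISM

We use three standard facts. The first two are in Ahuja et al. (1993), and the third is due to McSherry & Talwar (2007).

- **Integrality.** Two finitely supported measures of equal mass with values in $\frac1q\mathbb Z_{\ge0}$ have an optimal coupling with values in $\frac1q\mathbb Z_{\ge0}$. This applies with q = n to $y\in\mathcal Y$ and $a\in\mathcal A_m$.
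- **Decomposition.** A nonnegative flow with boundary z in a finite directed multigraph is a nonnegative combination of simple directed paths and cycles, in which the paths have total weight |z|.
- **Exponential mechanism.** If a score has sensitivity s, sampling with probability proportional to exp(−score/η) is (2s/η)-DP. With N outputs, the sampled score exceeds the minimum by more than t with probability at most $Ne^{-t/\eta}$.

*Proof of Lemma 1.* By integrality, write $V=\sum_j(\delta_{v_j}-\delta_{w_j})$, where the distances between $v_j$ and $w_j$ sum to ‖V‖. Let φ and φ′ be optimal flows for p and p+z+V. Direct the edges of φ′−φ according to their signs, and add a separate unit arc from $w_j$ to $v_j$ for each j. The result has boundary z.

Decompose this flow. Let R be the part of φ′−φ carried by the paths, and let $\theta_j$ be the amount that the paths carry on the jth added arc. The paths are simple, so $\theta_j\le|z|$. Hence $\partial R=z+V'$, where $V'=\sum_j\theta_j(\delta_{v_j}-\delta_{w_j})$ has norm at most $|z|\|V\|$.

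Each $R_e$ lies between 0 and $\varphi'_e-\varphi_e$. Convexity gives $|\varphi_e+R_e|+|\varphi'_e-R_e|\le|\varphi_e|+|\varphi'_e|$. The flows φ+R and φ′−R have boundaries p+z+V′ and p+V−V′. Therefore

$$\|p+z\|+\|p+V\|\le\|p\|+\|p+z+V\|+2|z|\|V\|.$$

Replacing (p,z) by (p+z,−z) gives the other direction. □

*Proof of Theorem 2.* Privacy follows from the sensitivity bound. An optimal multiset $a^*$ has $S(a^*)\le0$, so $S(\hat a)\le\alpha/3$ with probability at least 1−β. In that event,

$$\|\nu-\hat a\|_d-\mathrm{opt}(\nu)\le\tfrac\alpha3\|\hat a-a^*\|_d\le\tfrac\alpha3\big(\|\nu-\hat a\|_d+\mathrm{opt}(\nu)\big).$$

Finally, $(1+\alpha/3)/(1-\alpha/3)\le1+\alpha$. □

## B DETAILS ON HIERARCHICAL SELECTION

Let $K=\log_2(kn)$. Let Λ be the least power of two that is at least $c_0K/\alpha$, where $c_0$ is a sufficiently large absolute constant. Constants hidden by O(·) are absolute and independent of $c_0$. For a suitable c, the hypothesis of Theorem 3 gives $n\ge(m/\varepsilon)\Lambda^{21}\log(e/\beta)$. Set

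$$\tau=\Lambda^{-7},\quad \xi=\Lambda^{-11},\quad J=5\log_2\Lambda,\quad L=J+\lceil\log_2m\rceil,\quad \eta=\frac{2m(L+3)}{n\varepsilon}.$$

Then $2^L\le n$, $L\le K$, and

$$\eta\le\frac{8K}{\Lambda^{21}\log(e/\beta)}.\tag{2}$$

### B.1 Scales

Let $\mathcal U$ consist of ∞ and all powers of two in the intervals $[d(c,c')/(4n),\,4m\Lambda d(c,c')]$, for distinct $c,c'\in C$. Thus $\log|\mathcal U|=O(K)$. Let $U^-$ be the predecessor of U in $\mathcal U$, or 0 if there is none. Define

$$\mathcal W(U)=\{y\in\mathcal Y:\mathrm{opt}(y)\le U\},\qquad r(U)=\min\{1,\mathrm{dist}(\nu,\mathcal W(U))\},$$

where the distance to the empty set is infinite. The score of U is

$$\sigma(U)=\max\{r(U)-\xi/8,\ \xi/8-r(U^-)\}.$$

The second term is omitted for the smallest U. Call U *regular* if $U=2U^-$.

**Irregular scales.** Suppose U is not regular. The powers of two contributed by one pair c, c′ are consecutive, so they are all at most $U^-$ or all at least U. Accordingly,

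$$d(c,c')<\frac{U^-}{2m\Lambda}\qquad\text{or}\qquad d(c,c')>2nU.$$

By the triangle inequality, the pairs of the first kind partition C into groups. If U = ∞, there is a single group.

Let $y\in\mathcal W(U)$, and let $a\in\mathcal F$ be optimal for y. By integrality, some optimal coupling moves no mass farther than nU. Every point v therefore sends all its mass to the group of $\pi_C(v)$. Define $H_{-1}(y)$ as the vector of masses that the NN projection of y gives to the groups. We have shown that this is the vector of group counts of a. In particular, it is an integer vector, and

$$\|y-b\|_d\le\mathrm{opt}(y)+U^-/\Lambda\quad\text{for every }b\in\mathcal A_m\text{ with these group counts.}\tag{3}$$

No further labels are needed for irregular U. In Sections B.2–B.4, U is regular.

### B.2 The perturbed metric

Let $d'=\min\{d,2nU\}$. Apply the tree embedding theorem to (C,d′), and cap each ultrametric at 2nU. By Carathéodory's theorem, we may assume that the distribution is supported on at most $k^2$ ultrametrics. Extend each such $u_0$ to $\mathcal X$ by setting

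$$u(v,w)=3\max\{d'(v,C),\ d'(w,C),\ u_0(\pi_C(v),\pi_C(w))\}\qquad(v\ne w).$$

This is an ultrametric with $d'\le u\le6nU$. For $c\in C$ we have $d'(\pi_C(v),c)\le2d'(v,c)$, and hence $\mathbb E\,u(v,c)\le O(K)\,d'(v,c)$.

Each u defines a metric $\rho=d'+u/\Lambda$. For $y\in\mathcal W(U)$, let $H_{-1}(y)$ be the index of the metric ρ that minimizes $\min_{a\in\mathcal F}\|y-a\|_\rho$.

Now fix an index. Let $\mathcal W_{-1}$ be the set of witnesses with that label, and let $a_y$ minimize $\|y-a\|_\rho$ over $\mathcal F$. Averaging the ρ-cost of a d-optimal coupling over the ultrametrics gives

$$\|y-a_y\|_\rho\le\mathrm{opt}(y)+O(KU/\Lambda)\le2U\qquad(y\in\mathcal W_{-1}).\tag{4}$$

From here on, costs and norms without a subscript refer to ρ. Note that $\rho\le4nU$.

For $0\le\ell\le L$, put $\lambda_\ell=2^{-\ell}U$. Let $\mathcal P_\ell$ be the partition of $\mathcal X$ into closed u-balls of radius $\lambda_\ell$, called cells. Since $u/\Lambda\le\rho\le2u$,

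$$\rho\le2\lambda_\ell\ \text{ within a cell},\qquad\rho\ge\lambda_\ell/\Lambda\ \text{ between different cells}.\tag{5}$$

### B.3 Regularized flows and prices

An *edge* now means a pair of distinct points, at least one of which is in C. Put $\kappa_e=1$ if both are in C, and $\kappa_e=1+1/\Lambda$ otherwise. With $\omega=U/(k(k+2n))$, define the convex function

$$\psi_e(t)=\rho_e\int_0^{|t|}\Big(\kappa_e+\Lambda^{-2}\log(1+\rho_es/\omega)\Big)\,ds.$$

**Lemma 5 (Flows and prices).** *For each $y\in\mathcal W_{-1}$, there are a flow $\varphi_y$ on the edges within $C\cup\mathrm{supp}(y)$ and a function $f_y:\mathcal X\to[-8nU,8nU]$ such that:*

1. *$\partial\varphi_y=y-a_y$ and $\mathrm{cost}(\varphi_y)\le\|y-a_y\|+4U/\Lambda\le3U$.*
2. *On every edge e of $\mathcal X$, the number $\nabla f_y(e)$ is a subgradient of $\psi_e$ at $\varphi_{y,e}$, and $|\nabla f_y(e)|\le2\rho_e$.*

*Proof.* Let $\varphi_y$ minimize $\sum_e\psi_e(\varphi_e)$ among flows on this finite graph with boundary $y-a_y$. When $\rho_e|t|\le3U$, the logarithm in the integrand is at most $O(K)\le\Lambda$. Comparing with a ρ-optimal coupling and using (4) gives

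$$\mathrm{cost}(\varphi_y)\le\sum_e\psi_e(\varphi_{y,e})\le(1+2/\Lambda)\|y-a_y\|.$$

This proves the first claim.

Lagrange multipliers for the boundary constraint give $f_y$ on the finite graph. They satisfy the subgradient condition, so $|\nabla f_y(e)|\le(\kappa_e+1/\Lambda)\rho_e$. In particular, $f_y$ is (1+1/Λ)-Lipschitz on C. For v outside the finite graph, set

$$f_y(v)=\min_{c\in C}\{f_y(c)+(1+1/\Lambda)\rho(v,c)\}.$$

Every edge at v then has $|\nabla f_y(e)|\le\kappa_e\rho_e$, which is the subgradient condition at zero flow. Finally, shift $f_y$ to vanish at one candidate. The range bound follows from $\rho\le4nU$. □

### B.4 Labels

For a flow φ, let $\mathrm{flux}_\varphi(P)$ be the sum of $|\varphi_e|$ over edges with exactly one endpoint in P. By (5) and Lemma 5,

$$\sum_{P\in\mathcal P_\ell}\mathrm{flux}_{\varphi_y}(P)\le6\Lambda2^\ell.\tag{6}$$

Fix a candidate $c_P$ in each cell P that contains one. Such a cell is *heavy* for y if $\mathrm{flux}_{\varphi_y}(P)>\tau$. For $0\le\ell\le L$, the label $H_\ell(y)$ consists of:

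- the counts $(a_y(P))_{P\in\mathcal P_\ell}$;
- the list of heavy cells $P\in\mathcal P_\ell$, each with the integer $\lfloor f_y(c_P)/\lambda_\ell\rfloor$.

There are finitely many possible labels, even when $\mathcal X$ is infinite.

### B.5 Algorithm

**Algorithm 1** Hierarchical selection with dual prices

**Require:** Private dataset D; public C, $\mathcal F$, α, ε.

1. Sample $U\in\mathcal U$ with probability proportional to $\exp(-\sigma(U)/\eta)$.
2. Set $\mathcal W_{-2}=\mathcal W(U)$. If this set is empty, return the first member of $\mathcal F$.
3. Set L′ = L if U is regular, and L′ = −1 otherwise.
4. For ℓ = −1,…,L′:
   - For each $h\in H_\ell(\mathcal W_{\ell-1})$, let $\mathcal W^h=\{y\in\mathcal W_{\ell-1}:H_\ell(y)=h\}$.
   - Sample $h_\ell=h$ with probability proportional to $\exp(-\mathrm{dist}(\nu,\mathcal W^h)/\eta)$.
   - Set $\mathcal W_\ell=\mathcal W^{h_\ell}$.
5. Return the first $\hat a\in\mathcal F$ that has the counts recorded in $h_{L'}$.

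## C PROOF OF THEOREM 3

**Privacy.** Given the earlier outputs, all witness sets and label functions are public. Each score therefore has sensitivity at most m/n, and each draw is ε/(L+3)-DP. There are at most L+3 draws, so adaptive composition proves privacy.

### C.1 A nearby witness survives

**Lemma 6.** *With probability at least 1−β, we have $U^-\le\mathrm{opt}(\nu)$ and $\mathrm{dist}(\nu,\mathcal W_\ell)\le\xi2^\ell$ for all $-2\le\ell\le L'$.*

*Proof.* **The scale.** The function r is nonincreasing and r(∞) = 0. The smallest U with $r(U)\le\xi/8$ thus has σ(U) ≤ 0. By (2), the sampled U has $\sigma(U)\le\xi/16$ except with probability $|\mathcal U|e^{-\xi/(16\eta)}\le\beta/(L+3)$. In that event $r(U)\le\xi/4$. Moreover, either $U^-=0$ or $r(U^-)>0$, and both imply $U^-\le\mathrm{opt}(\nu)$.

**Counting labels.** We claim that the number of labels with score at most t in round ℓ is at most

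$$\exp\big(B(t+\Lambda^82^\ell)\big),\qquad\text{for some }1\le B=O(K).\tag{7}$$

We use the fact that at most $(2k+1)^s$ points of $\mathbb Z^k$ lie within $\ell_1$ distance s of a given integer point.

In round −1 there are at most $k^2$ labels if U is regular. If U is irregular, the labels with score at most t are integer vectors at pairwise $\ell_1$ distance at most 4t. In both cases (7) holds.

Let ℓ ≥ 0 and $|y-\nu|\le t$. Since $|a_y(P)-y(P)|\le\mathrm{flux}_{\varphi_y}(P)$, (6) gives

$$\sum_{P\in\mathcal P_\ell}|a_y(P)-\nu(P)|\le2t+6\Lambda2^\ell.$$

At most k cells contain candidates, so at most $(2k+1)^{4t+12\Lambda2^\ell}$ count vectors occur. By (6), there are at most $6\Lambda^82^\ell$ heavy cells. Each entry in their list has at most $k(16n2^\ell+2)$ possible values. Since $2^\ell\le n$, this proves (7).

**Induction.** Put $T=\xi2^\ell$, and assume that $\mathrm{dist}(\nu,\mathcal W_{\ell-1})\le T/2$. Some label then has score at most T/2. Group the scores above T into intervals of length η. By (7) and $B\eta\le1/2$, the probability of sampling such a score is at most

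$$\sum_{j\ge0}\exp\Big(B\big(T+(j+1)\eta+\Lambda^82^\ell\big)-\frac{T}{2\eta}-j\Big)\le5\exp\Big(2^\ell\Big(2B\Lambda^8-\frac\xi{2\eta}\Big)\Big).$$

For large $c_0$, (2) gives

$$\frac{\xi}{2\eta}\ge\frac{\Lambda^{10}\log(e/\beta)}{16K}\ge4B\Lambda^8\log(e/\beta).$$

Since $2^\ell\ge1/2$, the probability is at most $5\exp(-\Lambda^8\log(e/\beta))\le\beta/(L+3)$. A union bound over the rounds finishes the proof. □

### C.2 Witnesses with the same labels have similar flows

In Sections C.2 and C.3, U is regular. Consider two witnesses satisfying

$$y,y'\in\mathcal W_i,\qquad\Delta:=y-y',\qquad|\Delta|\le3\xi2^i,\qquad J\le i\le L.\tag{8}$$

Write a, φ, f and a′, φ′, f′ for their multisets, flows and prices, and put $A=\varphi-\varphi'$. The two witnesses have the same counts and the same heavy cells at every level up to i.

For a cell P, let $\varphi^P$ be the restriction of φ to edges inside P. For $P\in\mathcal P_\ell$ with ℓ ≤ i, define

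$$z_P=\partial\varphi^P-\partial\varphi'^P+(a-a')|_P.\tag{9}$$

This measure is supported on P and has total mass zero. Let $A^\times$ be the restriction of A to edges between different cells of $\mathcal P_\ell$. Restricting the identity $\partial A=\Delta-a+a'$ to P gives $z_P=(\Delta-\partial A^\times)|_P$. Hence

$$2|z_P|\le\sum_{v\in P}|\Delta(v)|+\mathrm{flux}_A(P),\qquad\|z_P\|\le2\lambda_\ell|z_P|.\tag{10}$$

For a measure V with zero mass on each cell of $\mathcal P_\ell$, put $N_\ell(V)=\sum_{P\in\mathcal P_\ell}\|V|_P\|$. This is a norm, and $N_\ell(V)\le N_{\ell+1}(V)$ whenever the latter is defined.

**Lemma 7 (Matching within cells).** *Under (8), $N_i(a-a')\le20\Lambda U$.*

*Proof.* Apply (9), (10) and (6) at level i:

$$N_i(a-a')\le\mathrm{cost}(\varphi)+\mathrm{cost}(\varphi')+\lambda_i\big(2|\Delta|+12\Lambda2^i\big)\le6U+6\xi U+12\Lambda U.\qquad\square$$

The next lemma is the main step. It uses the prices recorded J levels below the level being controlled.

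**Lemma 8 (Stability).** *Under (8), with ℓ = i−J,*

$$\lambda_\ell\sum_{P\in\mathcal P_\ell\ \mathrm{heavy}}\mathrm{flux}_A(P)=O(U/\Lambda).$$

*Proof.* Write $\lambda=\lambda_\ell$, $s=\lambda_i=\lambda/\Lambda^5$ and $g=f-f'$. By (8), $\lambda|\Delta|\le3U/\Lambda^6$. By Lemma 5, $|\nabla g(e)|\le4\rho_e$ on every edge.

**Prices control flows.** Away from zero, $\psi_e''(t)=\Lambda^{-2}\rho_e^2/(\omega+\rho_e|t|)$, and $\psi_e'$ jumps upward at zero. The subgradient conditions therefore give

$$A_e\nabla g(e)\ge0,\qquad|A_e|\le\frac{\Lambda^2|\nabla g(e)|}{\rho_e^2}\big(\omega+\rho_e|\varphi_e|+\rho_e|\varphi'_e|\big).\tag{11}$$

The support of A has at most k(k+2n) edges. The terms in parentheses thus sum to at most 7U over that support.

**A test function.** For a heavy cell $P\in\mathcal P_\ell$, equality of labels gives $|g(c_P)|\le\lambda$. By (5), $|g|\le9\lambda$ throughout P. In the same way, $|g|\le9s$ on every heavy cell of $\mathcal P_i$. Define

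$$\chi(t)=\mathrm{sign}(t)\min\{(|t|-9s)_+,\ 10\lambda-9s\},\qquad G=\chi\circ g.$$

The function χ is nondecreasing and 1-Lipschitz. Consequently $A_e\nabla G(e)\ge0$ and $|\nabla G(e)|\le4\rho_e$ on every edge. Also $|G|\le10\lambda$, and G vanishes on all heavy cells of $\mathcal P_i$.

**An energy bound.** By integrality and Lemma 7, write $a-a'=\sum_j(\delta_{v_j}-\delta_{w_j})$. Here $v_j$ and $w_j$ are distinct candidates in a common cell $Q_j\in\mathcal P_i$, and $\sum_j\rho(v_j,w_j)\le20\Lambda U$.

Direct A according to its signs, and add a separate unit arc from $v_j$ to $w_j$ for each j. The resulting flow has boundary Δ. Decompose it into simple paths and cycles, and discard those contained in a single cell of $\mathcal P_i$. Let $A^\circ$ be the retained part of A, and let $\theta_j$ be the retained amount on arc j. Each $A^\circ_e$ lies between 0 and $A_e$, and $A^\circ_e=A_e$ on edges between different cells of $\mathcal P_i$.

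A retained path or cycle through arc j must cross the boundary of $Q_j$, necessarily on an edge of A. Thus $\theta_j\le\mathrm{flux}_A(Q_j)$. If $Q_j$ is not heavy, this is at most 2τ. If $Q_j$ is heavy, then $G(v_j)=G(w_j)=0$.

Now pair G with the boundary of the retained flow. Cycles contribute zero, and the paths have total weight at most |Δ|. We obtain

$$\sum_eA^\circ_e\nabla G(e)\le20\lambda|\Delta|+\sum_j\theta_j|G(v_j)-G(w_j)|\le\frac{60U}{\Lambda^6}+160\tau\Lambda U=\frac{220U}{\Lambda^6}.\tag{12}$$

Every term on the left is nonnegative.

**Edges leaving heavy cells.** Consider the edges that join a heavy cell of $\mathcal P_\ell$ to another cell of $\mathcal P_\ell$. They satisfy $A_e^\circ=A_e$ and $\rho_e\ge\lambda/\Lambda$. Call such an edge *steep* if $|\nabla g(e)|\ge36s$, and *flat* otherwise.

One endpoint of a steep edge has $|g|\le9\lambda$. We have $36s\le\lambda$, and $|\chi(t)-t|\le9s$ on $[-10\lambda,10\lambda]$. Monotonicity of χ therefore gives $|\nabla G(e)|\ge18s$. By (12),

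$$\lambda\sum_{e\text{ steep}}|A_e|\le\frac\lambda{18s}\cdot\frac{220U}{\Lambda^6}\le\frac{13U}\Lambda.$$

For flat edges, (11) gives

$$\lambda\sum_{e\text{ flat}}|A_e|\le\lambda\cdot\frac{36s\Lambda^2}{(\lambda/\Lambda)^2}\cdot7U=\frac{252U}\Lambda.$$

Each edge contributes to the flux of at most two cells, which proves the lemma. □

### C.3 Transferring optimality

Let $y\in\mathcal W_{-1}$, and let $b\in\mathcal A_m$ have the same level-ℓ counts as $a_y$. Define

$$\Gamma_\ell(y,b)=\sum_{P\in\mathcal P_\ell}\Big(\big\|\partial\varphi_y^P+(a_y-b)|_P\big\|-\mathrm{cost}(\varphi_y^P)\Big).$$

This is the change in cost when $a_y$ is replaced by b, the flow between cells is frozen, and each cell is optimized separately. The triangle inequality gives

$$\|y-b\|\le\mathrm{cost}(\varphi_y)+\Gamma_\ell(y,b),\qquad\Gamma_\ell(y,b)\le\Gamma_{\ell+1}(y,b),\qquad\Gamma_\ell(y,a_y)\le0.\tag{13}$$

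The middle inequality holds when the level-(ℓ+1) counts also agree. To see it, split $\varphi_y^P$ into its parts within and between the children of P.

**Lemma 9 (Transfer).** *Assume (8) and put ℓ = i−J. Suppose that b has the same level-ℓ counts as a, and that $N_\ell(a-b)\le20L\Lambda U$. Then*

$$\Gamma_\ell(y,b)\le\Gamma_\ell(y',b)+O(U/\Lambda).$$

*Proof.* For $P\in\mathcal P_\ell$, put $V_P=(a-b)|_P$, $p_P=\partial\varphi^P$ and $p'_P=p_P-z_P$. Since $\|p_P\|\le\mathrm{cost}(\varphi^P)$,

$$\Gamma_\ell(y,b)\le\sum_P\big(\|p_P+V_P\|-\|p_P\|\big).\tag{14}$$

By (9), $p'_P=\partial\varphi'^P+(a'-a)|_P$. Therefore

$$\sum_P\big(\|p'_P+V_P\|-\|p'_P\|\big)=\Gamma_\ell(y',b)-\Gamma_\ell(y',a)\le\Gamma_\ell(y',b)+4U/\Lambda.\tag{15}$$

The last step uses (13), Lemma 5, and $\|y'-a\|\ge\|y'-a'\|$, which holds because $a\in\mathcal F$.

By Lemma 1, corresponding summands of (14) and (15) differ by at most $2|z_P|\|V_P\|$. By the triangle inequality, they also differ by at most $2\|z_P\|\le4\lambda_\ell|z_P|$. By (10), the total difference is at most

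$$\sum_P\Big(\sum_{v\in P}|\Delta(v)|+\mathrm{flux}_A(P)\Big)\min\{\|V_P\|,2\lambda_\ell\}.$$

A cell without candidates has $V_P=0$. Any other cell that is not heavy has $\mathrm{flux}_A(P)\le2\tau$. The total is thus at most

$$4\lambda_\ell|\Delta|+2\lambda_\ell\sum_{P\text{ heavy}}\mathrm{flux}_A(P)+2\tau N_\ell(a-b).$$

These three terms are O(U/Λ) by (8), Lemma 8, and the hypothesis on b together with L ≤ Λ, respectively. □

### C.4 Utility

Assume the event of Lemma 6, and choose $y_\ell\in\mathcal W_\ell$ with $|y_\ell-\nu|\le\xi2^\ell$. We first find $y\in\mathcal Y$ such that

$$|y-\nu|\le\Lambda^{-6},\qquad\|y-\hat a\|_d\le\mathrm{opt}(y)+\tfrac\alpha4\,\mathrm{opt}(\nu).\tag{16}$$

If U is irregular, take $y=y_{-1}$. Then (16) follows from (3) and $U^-\le\mathrm{opt}(\nu)$.

**Chaining the levels.** Suppose U is regular, so that $U\le2\,\mathrm{opt}(\nu)$. Put $b=a_{y_L}$. For $J\le i<L$, the pair $y_i,y_{i+1}$ satisfies (8). Lemma 7 gives

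$$N_{i-J}(a_{y_i}-b)\le\sum_{j=i}^{L-1}N_j(a_{y_j}-a_{y_{j+1}})\le20L\Lambda U.$$

Lemma 9 and (13) then give

$$\Gamma_{i-J}(y_i,b)\le\Gamma_{i+1-J}(y_{i+1},b)+O(U/\Lambda).$$

Sum these inequalities and use $\Gamma_{L-J}(y_L,b)\le0$. This yields $\Gamma_0(y_J,b)\le O(KU/\Lambda)$.

The output $\hat a$ has the same level-L counts as b, so $\|\hat a-b\|\le2m\lambda_L\le2U/\Lambda^5$. Combining this with (13), Lemma 5 and (4), for large $c_0$ we get

$$\|y_J-\hat a\|_{d'}\le\|y_J-\hat a\|_\rho\le\mathrm{opt}(y_J)+O(KU/\Lambda)\le\mathrm{opt}(y_J)+\alpha U/8<2U.$$

**Returning to the original metric.** Take a d′-optimal coupling of $y_J$ and $\hat a$ with entries in $\frac1n\mathbb Z$. Its cost is below 2U, so it uses no pair with $d'=2nU$. Its d-cost therefore equals its d′-cost. Since $\xi2^J=\Lambda^{-6}$ and $U\le2\,\mathrm{opt}(\nu)$, (16) holds with $y=y_J$.

**Returning to the original dataset.** Let $a^*\in\mathcal F$ be optimal for ν. Apply Lemma 1 in the metric d, with $p=y-a^*$, $z=\nu-y$ and $V=a^*-\hat a$. By (16) and $2\Lambda^{-6}\le\alpha/8$,

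$$\begin{aligned}\|\nu-\hat a\|_d-\mathrm{opt}(\nu)&\le\|y-\hat a\|_d-\|y-a^*\|_d+2\Lambda^{-6}\|a^*-\hat a\|_d\\&\le\tfrac\alpha4\,\mathrm{opt}(\nu)+\tfrac\alpha8\big(\|\nu-\hat a\|_d+\mathrm{opt}(\nu)\big).\end{aligned}$$

Since $(1+3\alpha/8)/(1-\alpha/8)\le1+\alpha$, we conclude that $\|\nu-\hat a\|_d\le(1+\alpha)\,\mathrm{opt}(\nu)$. Dividing by m proves Theorem 3. □

## D PROOF OF THE LOWER BOUND

Normalize all distances to one, and let o be the point outside C. Put $r=\lceil2\alpha n/m\rceil$. The hypotheses give $rm\le n$. For an m-subset $S\subseteq C$, let $D_S$ have r records at each point of S and all remaining records at o. Then

$$W_{1,d}(\mu_{D_S},q_a)=1-\frac rn\,|S\cap\mathrm{supp}(a)|.$$

The optimum is $1-rm/n\le1$. Ratio 1+α therefore forces $|S\cap\mathrm{supp}(a)|\ge m-\alpha n/r\ge m/2$.

For a fixed a and a uniformly random S, this event has probability at most $2^m(m/k)^{m/2}$. Each $D_S$ differs in rm records from the dataset concentrated at o. Applying group privacy and averaging over S gives

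$$\tfrac12\le e^{\varepsilon rm}\,2^m(m/k)^{m/2}.$$

Hence $\varepsilon r\ge\frac12\log(k/(16m))$. On the other hand, $\varepsilon r\le2\alpha\varepsilon n/m+1$. Rearranging and using $16e^2\le120$ proves Proposition 4. □
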